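# The Upload Cost of Capacity-Achieving Linear Private Function Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private function retrieval (PFR), a user downloads a linear combination of $K$ files, with coefficients in $GF(q)$, from $N$ non-colluding replicated servers. No single server may learn the coefficients. With two servers and binary coefficients, the capacity can be reached by sending each server an additive share of the coefficient vector, which takes $K$ bits. We ask how long the queries must be over other fields. We consider $K\ge3$ files of unrestricted length and schemes whose answers are linear in the files. For two servers and every $q\ge3$, the least upload per server that suffices to approach the capacity lies between $\binom K2$ and $\binom{K+1}2$ field symbols. For two servers and fixed $K\ge5$, it equals $\binom{K+1}2-3$ symbols, up to a number of bits that is bounded independently of $q$. For $q\ge3$, the lower bound $\binom K2$ holds for any number of servers.

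**Index Terms:** Private function retrieval, private computation, upload cost, exterior algebra.

## I. Introduction

A user who runs a secret algorithm on remote data pays for privacy in both directions. The servers return more than the result, and the user sends a disguised description of the algorithm. For linear functions the first cost is known exactly. This paper studies the second.

Mirmohseni and Maddah-Ali [1] formulated private function retrieval (PFR) as an extension of private information retrieval (PIR) [2], [3]. They found its capacity for two servers and binary coefficients. On most layers of the files, their scheme asks one server for a combination $u$ and the other for $u+v$, where $v$ is the desired coefficient vector. The requests are thus additive shares of the algorithm. Their scheme for larger fields is built on shares too, but it does not reach the capacity.

Sun and Jafar [4] showed that the PFR capacity equals the PIR capacity for all parameters. Their queries are generated from a random permutation of $N^M$ symbol positions, where $M=\frac{q^K-1}{q-1}$ is the number of possible functions. Later work treats coded storage [6] and several simultaneous demands [7]. For PIR, Tian, Sun and Chen [5] reached the capacity with $(K-1)\log_2N$ bits of upload per server, and proved this optimal among capacity-achieving decomposable codes. We know of no earlier upload converse for PFR beyond the one inherited from PIR.

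This leaves a natural question. Could better answers make shares of the coefficient vector sufficient over every field? If not, what else must the user send?

We answer it for linear schemes with two servers and $K\ge3$ files. Shares suffice only over the binary field. Over any other field, the upload must be quadratic in $K$, however long the files are. It is enough to send, along with the share, an alternating matrix that is shifted by $v\wedge u$ between the two servers. For $K\ge5$ and large fields, exactly three symbols of this query can be saved.

Several ingredients come from earlier work. The converse starts from the equality conditions of the PIR converse [3], following the approach of [5]. The alternating signs in our schemes play the role of the sign assignment in [4], and exterior algebras were used for storage codes in [8]. The large-field converse adapts the polynomial proof of the joints theorem [9]–[11] and uses a classical bound on caps [12].

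Section II defines the problem and Section III states the results. Sections IV–VI give the schemes, and Sections VII and VIII prove the converses.

## II. Problem Setting

Let $\mathbb F=GF(q)$, $N\ge2$ and $K\ge3$. Each of $N$ servers stores independent uniform files $W_1,\dots,W_K\in\mathbb F^L$. The user wants
$$W_v=\sum_{k=1}^Kv_kW_k$$
for some nonzero $v\in\mathbb F^K$. Parallel vectors count as the same demand, which we also call a *direction*. We write $e_1,\dots,e_K$ for the standard basis, and $y\perp v$ when $v\cdot y=0$.

Server $n$ has a finite query set $\mathcal Q_n$. The user draws $(a_1,\dots,a_N)\in\prod_n\mathcal Q_n$ independently of the files. *Privacy* requires that the distribution of each $a_n$ does not depend on $v$. The scheme is *linear* if each query $a$ specifies matrices $G_{a,k}\in\mathbb F^{d_a\times L}$ and is answered by
$$\sum_{k=1}^KG_{a,k}W_k .$$
The query distribution and the decoder are arbitrary. Schemes that are linear over an extension of $\mathbb F$, such as those in [1], are included by expanding their symbols over $\mathbb F$.

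The rate is $L/\sum_n\mathbb E[d_{a_n}]$. Our schemes have answers of fixed length, so all results also hold if the download is measured in the worst case. By [4], the capacity is
$$C=\Big(1+\frac1N+\dots+\frac1{N^{K-1}}\Big)^{-1}.$$

**Definition 1.** The upload of a scheme, in symbols per server, is $\max_n\log_q|\mathcal Q_n|$. We denote by $U^*$ the least $U$ for which there is a sequence of private linear schemes with upload at most $U$, with $L\to\infty$, with error probability tending to zero, and with rate tending to $C$.

A single zero-error scheme of rate $C$ gives such a sequence, because one query can be reused on many blocks.

## III. Main Results

The first theorem separates the binary field from all others.

**Theorem 1.** *Consider linear PFR with $N=2$ servers and $K\ge3$ files. If $q=2$, then $\log_2(2^K-1)\le U^*\le K$. If $q\ge3$, then*
$$\binom K2<\sum_{i=1}^{K-1}\log_q(q^i+1)\le U^*\le\binom{K+1}2. \tag{1}$$
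*For $q\ge3$, the lower bound in (1) holds for every $N\ge2$.*

**Remark 1.** The upper bound in (1) uses the queries $(u,\omega)$ and $(u+v,\ \omega+v\wedge u)$, where $u$ is a uniform vector and $\omega$ is a uniform alternating matrix. For $q=256$ and $K=10$, a query takes $55$ bytes, and more than $45$ bytes are necessary. The number of possible functions in this example exceeds $2^{72}$.

**Remark 2.** The converse uses $q\ge3$ to show that a matrix polynomial of degree two is determined by its values on a line. A binary line has only two points, which leaves room for the scheme of [1].

The second theorem closes the gap in (1) for large fields.

**Theorem 2.** *Consider linear PFR with $N=2$, $K\ge5$ and $q\ge3$. There is a constant $c_K>0$, depending only on $K$, such that*
$$c_K\,q^{\binom{K+1}2-3}\le q^{U^*}\le4\Big(1+\frac1q\Big)q^{\binom{K+1}2-3}. \tag{2}$$
*In particular, $U^*\to\binom{K+1}2-3$ as $q\to\infty$.*

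**Remark 3.** The upper bound in (2) also holds for $K=3$ and $K=4$. Together with (1), it gives the limit $3$ for $K=3$. For $K=4$ we obtain only $6<U^*\le7+o(1)$.

The scheme of Theorem 1 extends to more servers, with longer queries.

**Lemma 1.** *For every $N\ge2$ and every $q$, we have $U^*\le N^K-1$.*

Since $\binom K2\ge K$ for $K\ge3$, the lower bound in (1) settles the question about shares.

**Corollary 1.** *Let $q\ge3$, $K\ge3$ and $N\ge2$. Linear schemes in which each query is a single vector of $\mathbb F^K$, such as an additive or Shamir share of $v$, cannot approach the capacity.*

**Remark 4.** Additive shares do give rate $\frac12$ with two servers. The quadratic upload is the price of the remaining factor $(1-2^{-K})^{-1}$. We do not determine the order of $U^*$ for $N\ge3$, and our converses do not cover nonlinear answers.

## IV. Two-Server PFR Scheme (Achievability Proof of Theorem 1)

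Let $\Lambda$ be the exterior algebra over $\mathbb F$ on $x_1,\dots,x_K$, so $x_i^2=0$ and $x_ix_j=-x_jx_i$. The ordered monomials $x_I$, for $I\subseteq\{1,\dots,K\}$, form a basis. Set $L=2^K$ and regard each file as an element of $\Lambda$.

For $v\in\mathbb F^K$ put $\hat v=\sum_kv_kx_k$, and note that $\hat v^2=0$. Define the linear map $\partial_k$ by $\partial_kx_I=(-1)^{|\{i\in I:\,i<k\}|}x_{I\setminus\{k\}}$ if $k\in I$, and $\partial_kx_I=0$ otherwise. It satisfies
$$\partial_k(\hat vf)=v_kf-\hat v\,\partial_kf . \tag{3}$$

**Queries.** The user draws $u\in\mathbb F^K$ and $\omega=(\omega_{ij})_{i<j}\in\mathbb F^{\binom K2}$ uniformly. Server 1 receives $(u,\omega)$. Server 2 receives $(u+v,\ \omega+v\wedge u)$, where $(v\wedge u)_{ij}=v_iu_j-v_ju_i$.

**Answers.** A server that receives $(u,\omega)$ forms
$$g(u,\omega)=(1+\hat u)\prod_{i<j}(1+\omega_{ij}x_ix_j)$$
and returns
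$$A(g)=\sum_{k=1}^K\partial_k(gW_k). \tag{4}$$
The monomial $x_1\cdots x_K$ never occurs in (4), so an answer has $2^K-1$ symbols. The rate is $\frac{2^K}{2(2^K-1)}=C$, and the upload is $K+\binom K2=\binom{K+1}2$.

### A. Proof of correctness

We have $(1+\hat v)(1+\hat u)=(1+\hat u+\hat v)(1+\hat v\hat u)$. The element $1+\hat v\hat u$ is central, and it turns a sum in either $v$ or $u$ into a product. Hence it equals $\prod_{i<j}(1+(v\wedge u)_{ij}x_ix_j)$. So if server 1 forms $g$, then server 2 forms $(1+\hat v)g$. By (3),
$$A\big((1+\hat v)g\big)=(1-\hat v)A(g)+gW_v .$$
The element $g$ is invertible because its constant term is $1$. The user therefore recovers $W_v$.

### B. Proof of privacy

For each $v$, the map $(u,\omega)\mapsto(u+v,\omega+v\wedge u)$ is a bijection. Both queries are uniform.

### C. Binary coefficients

For $q=2$, a translation can replace the permutation used in [1]. Index $L=2^K$ layers by $t\in\mathbb F^K$. Send a uniform vector $u$ to server 1 and $u+v$ to server 2. A server that receives $s$ returns $W_{s+t}[t]$ for all $t\ne s$; the omitted symbol is zero. The two answers add up to $W_v$, both queries are uniform, and the rate is $C$. Hence $U^*\le K$.

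## V. PFR Scheme with Shorter Queries (Achievability Proof of Theorem 2)

Let $\nu$ be a quadratic form on $\mathbb F^2$ with no nontrivial zero, such as the norm of $GF(q^2)$. On $\mathbb F^K\times\mathbb F^K\times\mathbb F$ define
$$Q(y,x,t)=\nu(x_1,x_2)+t^2-x\cdot y,$$
with bilinear form $B(w,w')=Q(w+w')-Q(w)-Q(w')$. The Clifford algebra of $Q$ has dimension $L=2^{2K+1}$, and $w^2=Q(w)$ in it for every vector $w$ [13]. We regard the files as elements of this algebra.

**Query set.** A query is a linear map $\phi(y)=(y,\,Ty,\,u\cdot y)$, given by $T\in\mathbb F^{K\times K}$ and $u\in\mathbb F^K$, such that
$$Q(\phi(y))=0\ \text{ for all }y,\qquad u_1=u_2=0,\qquad u_3\in\{0,1\}.$$

To count the queries, let $T_0$ be the upper left $2\times2$ block of $T$. Its graph is a totally singular plane of the nondegenerate hyperbolic form $\nu(x)-x\cdot y$ on $\mathbb F^2\times\mathbb F^2$. There are $2(q+1)$ such planes, and all are graphs because $\nu$ has no nontrivial zero. The other entries in the first two rows of $T$ give $q^{2(K-2)}$ choices, and $u$ gives $2q^{K-3}$. The condition $Q\circ\phi=0$ then prescribes the quadratic form $\sum_{i\ge3}y_i(Ty)_i$, which leaves $q^{\binom{K-2}2}$ choices. The product is the upper bound in (2).

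**Queries.** Server 1 receives a uniform query $\phi$. The user sets
$$t=\begin{cases}0,&(v_1,v_2)\ne0,\\ 1,&v_1=v_2=v_3=0,\\ v_3/(2u_3-1),&\text{otherwise.}\end{cases}$$

For any given $t$, there is a unique $w=(0,x,t)$ with $B(w,\phi(y))=v\cdot y$ for all $y$. Indeed, the equations for $y=e_1,e_2$ involve only $(x_1,x_2)$. They are nonsingular because the graph of $T_0$ is its own orthogonal complement. The remaining equations then determine $x_3,\dots,x_K$.

Moreover, $(x_1,x_2)=0$ exactly when $(v_1,v_2)=0$, so our choice of $t$ gives $Q(w)\ne0$. Server 2 receives the reflection
$$\phi'(y)=\phi(y)-\frac{v\cdot y}{Q(w)}\,w .$$
Expanding shows that $Q\circ\phi'=0$. The new vector $u'$ equals $u$ in the first case and $u-v/t$ in the other two. Thus $u'_1=u'_2=0$ and $u'_3\in\{0,1\}$, and $\phi'$ is a query.

**Answers.** A server that receives $\phi$ returns $A(\phi)=\sum_k\phi(e_k)W_k$.

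### A. Proof of correctness

Since $w^2=Q(w)$, the user computes $w\,(A(\phi)-A(\phi'))=W_v$.

The answer lies in the sum of the images of left multiplication by the $\phi(e_k)$. Let $H$ be a complement of this subspace. The $\phi(e_k)$ anticommute and square to zero, so their $2^K$ ordered monomials, applied to $H$, span the whole algebra. Hence $\dim H\ge2^{-K}L$. Each answer fits in $(1-2^{-K})L$ symbols, and the rate is $C$.

### B. Proof of privacy

Fix $v$. We have $B(-w,\phi'(y))=v\cdot y$, so the same construction, applied to $\phi'$ with $-t$ in place of $t$, returns $\phi$. The value of $t$ is determined by $v$ and $u_3'$. Hence $\phi\mapsto\phi'$ is a bijection of the query set, and both queries are uniform.

## VI. General PFR Scheme (Proof of Lemma 1)

Consider the tensor product of $\Lambda$ with the span of all words over $\{2,\dots,N\}$. The files lie in the subspace spanned by the $x_I\otimes s$ with $|I|+|s|=K$, so $L=N^K$. Let $\pi_n$ delete the first letter of a word if that letter is $n$, and send all other words to zero.

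The $N^K-1$ operators $x_I\pi_{n_1}\cdots\pi_{n_{|I|}}$ with $I\ne\emptyset$ preserve the file space and span a nilpotent algebra. Adding the identity to the elements of this algebra gives a group $\Gamma$ of order at most $q^{N^K-1}$.

Server 1 receives a uniform $g\in\Gamma$, and server $n\ge2$ receives $(1+\hat v\pi_n)g$. Each server answers by (4). An answer involves only terms with $|I|+|s|=K-1$, so it has $\frac{N^K-1}{N-1}$ symbols. The rate is $C$.

### A. Proof of correctness

By (3),
$$A\big((1+\hat v\pi_n)g\big)=(1-\hat v\pi_n)A(g)+\pi_n\,gW_v .$$
For $n=2,\dots,N$, these equations give every coefficient of $gW_v$ whose word is nonempty. Only the coefficient of $x_1\cdots x_K$ remains. That coefficient of $gW_k$ appears in $A(g)$, up to sign, at the monomial omitting $x_k$ with the empty word. So the user knows $gW_v$, and hence $W_v$.

### B. Proof of privacy

Every query is uniform on $\Gamma$.

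## VII. Counting Queries (Converse Proof of Theorem 1)

### A. Conditions for reaching the capacity

Take a sequence of schemes as in Definition 1. Label the queries by fixed finite sets, disjoint for different servers. Pass to a subsequence along which the query distribution converges for each demand. From now on, probabilities refer to the limit, and queries of probability zero are discarded. Let $\mu(a)$ be the probability of query $a$ at its server.

A *$v$-tuple* is a tuple $(a_1,\dots,a_N)$ with positive probability under demand $v$. By privacy, every query belongs to a $v$-tuple for every $v$.

For $z\in\mathbb F^K$ put $G_a(z)=\sum_kz_kG_{a,k}$. If $W_v$ is not a linear function of the answers to a tuple, decoding fails on that tuple with probability at least $\frac12$. So, for large $L$, every $v$-tuple has matrices $R_n$ with
$$\sum_nR_nG_{a_n}(z)=(v\cdot z)I_L\qquad\text{for all }z. \tag{5}$$
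Let $S_a(z^1,\dots,z^j)$ be the row space of $[G_a(z^1)\ \cdots\ G_a(z^j)]$.

We use the following conventions in Sections VII and VIII. Matrices act on row vectors from the right, and relations between dimensions hold up to $o(L)$. For matrices, $M\approx M'$ means $\operatorname{rank}(M-M')=o(L)$. For subspaces, $S\lesssim S'$ means $\dim S-\dim(S\cap S')=o(L)$, and $S\approx S'$ means that this holds both ways. These relations are preserved by a bounded number of sums, intersections, products, images and kernels. The words *projection*, *complementary* and *injective* are understood up to $\approx$.

**Lemma 2.** *Every $v$-tuple has the following properties.*

1. *If $z^1,\dots,z^j\perp v$ are independent, then $S_{a_1}(z^1,\dots,z^j)\approx\dots\approx S_{a_N}(z^1,\dots,z^j)$.*
2. *If $v\cdot z\ne0$, then $S_{a_1}(z),\dots,S_{a_N}(z)$ span $\mathbb F^L$ and their dimensions add up to $L$.*

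*Proof.* Fix a basis $z^1,\dots,z^K$. Take any $v$ with $v\perp z^1,\dots,z^{j-1}$ and $v\cdot z^j\ne0$. For a $v$-tuple, write $S_n^j=S_{a_n}(z^1,\dots,z^j)$. By (5), $\sum_nS_n^j$ contains the row space of $[0\ \cdots\ 0\ I_L]$. Deleting the last block maps $\sum_nS_n^j$ onto $\sum_nS_n^{j-1}$. Therefore
$$\sum_n\dim S_n^j\ \ge\ L+\dim\sum_nS_n^{j-1}\ \ge\ L+\frac1N\sum_n\dim S_n^{j-1}. \tag{6}$$

By privacy, $\rho_j=\sum_n\mathbb E\dim S_n^j$ does not depend on the demand. Thus $\rho_j\ge L+\rho_{j-1}/N$, with $\rho_0=0$. This recursion gives $\rho_K\ge L/C$, while the rate condition gives $\rho_K\le L/C$. So both inequalities in (6) are tight for every $v$-tuple.

The first inequality at $j=1$ gives part 2. The second inequality at index $j+1$, for a basis that extends $z^1,\dots,z^j$, gives part 1. ∎

This already proves the binary converse. Let $N=2$, and suppose that $(a,b)$ is both a $v$-tuple and a $v'$-tuple for different directions. Choose $z\perp v$ with $v'\cdot z\ne0$. Then $S_a(z)\approx S_b(z)$, and yet these subspaces are complementary in $\mathbb F^L$, which is impossible. So every query has a different partner for each direction. For $q=2$ there are $2^K-1$ directions.

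### B. Structure of the answers for $q\ge3$

Fix a $v$-tuple. Abbreviate $G_n=G_{a_n}$ and $S_n=S_{a_n}$, and put $P_n(z)=R_nG_n(z)$. We claim that
$$G_m(z)P_n(z)\approx0\qquad\text{for all }z\text{ and all }m\ne n. \tag{7}$$
If $v\cdot z\ne0$, then (5) shows that the rows of this matrix lie in both $S_n(z)$ and $\sum_{l\ne n}S_l(z)$. This intersection is $\approx0$ by Lemma 2.

Now let $y\perp v$ and $v\cdot z\ne0$. The matrix $G_m(z+\lambda y)P_n(z+\lambda y)$ has degree at most two in $\lambda$, and it is $\approx0$ at $q\ge3$ values of $\lambda$. By interpolation, its leading coefficient $G_m(y)P_n(y)$ is $\approx0$. This proves (7).

Applying (7) to $y$, $z$ and $y+z$ gives
$$G_m(y)P_n(z)\approx-G_m(z)P_n(y)\qquad\text{for all }y,z\text{ and all }m\ne n. \tag{8}$$
For $y\perp v$, write $S(y)$ for the common value of the $S_n(y)$. By (7) and (8),
$$S(y)P_n(y)\approx0,\qquad S(y)P_n(z)\lesssim S(y)\quad\text{for all }z. \tag{9}$$

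Now take $v\cdot z=1$ and put $E_n=P_n(z)$. By (5) and (7), the $E_n$ are complementary projections onto the $S_n(z)$. By (9), they split $S(y)$:
$$S(y)E_n\approx S(y)\cap S_n(z),\qquad\dim S(y)=\sum_n\dim S(y)E_n . \tag{10}$$
Finally, summing (8) over $n\ne m$ gives
$$G_m(y)(I-E_m)\approx G_m(z)P_m(y),\qquad\text{so}\qquad S_m(z)P_m(y)\approx S(y)(I-E_m). \tag{11}$$

**Lemma 3.** *For every query $a$ and all independent $y,z$,*
$$\dim S_a(y)=L/N,\qquad\dim\big(S_a(y)\cap S_a(z)\big)=L/N^2 .$$
*In the setting of (11) with $y\ne0$, the kernel of $P_m(y)$ on $S_m(z)$ is $\approx S(y)\cap S_m(z)$.*

*Proof.* By (9), this kernel contains $S(y)E_m$ up to $\approx$. By (11), the image is $\approx S(y)(I-E_m)$. Hence $\dim S_m(z)\ge\dim S(y)$, and summing over $m$ gives $\dim S(y)\le L/N$.

Every query lies in a $v$-tuple with $v\perp y$, so $\dim S_a(y)\le L/N$ for all $a$ and $y$. Part 2 of Lemma 2 forces equality for $y\ne0$. It follows that the kernel is no larger than claimed.

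Next take independent $y,y'$. As $K\ge3$, we can choose $v\perp y,y'$, a $v$-tuple containing $a$, and $z$ with $v\cdot z=1$. Put $J=S(y)\cap S(y')$ and apply $P_n(y')$ to $S(y)E_n$.

- By the kernel statement, its kernel is $\lesssim J\cap\mathbb F^LE_n$.
- By (9) and (11), its image is $\lesssim J\cap\mathbb F^L(I-E_n)$.

Thus $\dim S(y)E_n\le\dim J$. Summing over $n$ gives $\dim J\ge L/N^2$.

This bound holds for all queries and all independent pairs. In particular, it applies to each of the $N$ terms in (10). These terms add up to $L/N$, so equality holds. ∎

The next lemma is the source of the quadratic bound. Given one server's query, a single row space of another server's query identifies the demand.

**Lemma 4.** *Let $v\ne v'$ and $v\cdot z=v'\cdot z=1$. Suppose that a $v$-tuple and a $v'$-tuple have the same query $a$ at server $m$, and have queries $b$ and $b'$ at server $n\ne m$. Then $S_b(z)\not\approx S_{b'}(z)$.*

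*Proof.* Choose $y\perp v$ with $v'\cdot y=1$, and put $y'=z-y$. Then $y'\perp v'$. By linearity of $G_a$,
$$Z:=S_a(y)+S_a(z)=S_a(y')+S_a(z).$$
In the $v$-tuple we have $ZE_n\approx S(y)E_n\lesssim Z$. So $Y=Z\cap S_b(z)$ satisfies $Y\approx S(y)E_n$. Hence $Y\lesssim S_a(y)$ and $\dim Y=L/N^2$. The same argument in the $v'$-tuple gives $Z\cap S_{b'}(z)\lesssim S_a(y')$.

Suppose that $S_b(z)\approx S_{b'}(z)$. Then $Y\lesssim S_a(y)\cap S_a(y')$. Equation (7) for the $v$-tuple gives $YP_n(y)\approx0$ and $YP_n(y')\approx0$. Adding the two matrices gives $YE_n\approx0$. But $Y\subseteq S_b(z)$, so $YE_n\approx Y$. This contradicts $\dim Y=L/N^2$. ∎

### C. The count

Fix a query $a_0$. For $1\le k\le K$, let $\mathcal C_k$ be the set of queries $a$, at any server, with $S_a(e_j)\approx S_{a_0}(e_j)$ for all $j>k$. By Lemma 2, a $v$-tuple with $v\in\langle e_1,\dots,e_k\rangle$ lies wholly inside or wholly outside $\mathcal C_k$. So $\mathcal C_k$ has the same probability $p_k$ at every server, and $p_K=1$.

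Let $k\ge2$, and consider the $q^{k-1}$ vectors $v\in\langle e_1,\dots,e_k\rangle$ with $v_k=1$. Let $\mathcal B_v$ be the set of second entries of the $v$-tuples whose first entry lies in $\mathcal C_{k-1}$. These sets have three properties.

- Each $\mathcal B_v$ lies in $\mathcal C_k$ and, by privacy, has probability at least $p_{k-1}$.
- Each $\mathcal B_v$ is disjoint from $\mathcal C_{k-1}$, by Lemma 3 and part 2 of Lemma 2 with $z=e_k$.
- The $\mathcal B_v$ are pairwise disjoint, by Lemma 4 with $z=e_k$.

Hence $p_k\ge(q^{k-1}+1)p_{k-1}$, and
$$\mu(a_0)\le p_1\le\prod_{i=1}^{K-1}(q^i+1)^{-1}.$$
Since $a_0$ was arbitrary, every server has at least $\prod_{i=1}^{K-1}(q^i+1)$ queries. This completes the proof of Theorem 1.

## VIII. Large Fields (Converse Proof of Theorem 2)

Let $N=2$, $K\ge5$ and $q\ge3$. We now call tuples *pairs*. The letter $c$ denotes positive constants that depend only on $K$.

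For $z\ne0$, a *class at $z$* is an equivalence class of queries under $S_a(z)\approx S_b(z)$. A $v$-pair with $v\perp z$ lies within one class. So each class $\mathcal C$ has the same probability $\mu(\mathcal C)$ at both servers.

We show that every class contains at least $cq^{\binom K2-3}$ queries, and that some $z$ has at least $cq^K$ classes. The product of these bounds gives (2).

### A. Linear coordinates on a class

Fix a class at $z$, with common subspace $S$ of dimension $L/2$. Let $\mathcal T$ be the $\mathbb F$-vector space of sequences of linear maps $S\to\mathbb F^L/S$, modulo $\approx$. For a query $a$ in the class, choose a matrix $T$ such that $TG_a(z)$ is $\approx$ the identity on $S$. Define
$$\psi_a(y)\in\mathcal T,\qquad\psi_a(y):\ s\mapsto sTG_a(y)+S .$$
This is linear in $y$, and $\psi_a(z)=0$.

Place $a$, as server $m$, in a $v$-pair with $v\cdot z=1$. By (11), $\psi_a(y)$ is induced by $P_m(y)$ whenever $y\perp v$. In particular, $\psi_a$ does not depend on $T$. For $y\notin\langle z\rangle$ we can choose such a $v$ with $v\perp y$, and then (11) and Lemma 3 give
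$$\ker\psi_a(y)\approx S\cap S_a(y),\qquad\operatorname{im}\psi_a(y)\approx(S_a(y)+S)/S . \tag{12}$$
Both spaces have dimension $L/4$. Choosing representatives of $y$ and $y'$ modulo $z$ in $v^\perp$, we also get from (9) that
$$\psi_a(y')\text{ maps }\ker\psi_a(y)\text{ into }\operatorname{im}\psi_a(y),\text{ up to }\approx . \tag{13}$$

Now let $a$ and $b$ form a $v$-pair with $v\perp z$. For $y\perp v$, part 1 of Lemma 2, applied to $(z,y)$, gives $\psi_b(y)=\psi_a(y)$. Hence there is $w\in\mathcal T$ with
$$\psi_b(y)=\psi_a(y)+(v\cdot y)\,w\qquad\text{for all }y. \tag{14}$$
We call $w$ a *step at $a$ in direction $v$*.

If $v\cdot y\ne0$, then (12) and part 2 of Lemma 2 show that $\psi_a(y)$ and $\psi_b(y)$ have complementary kernels and complementary images. So every step is injective.

We use one classical fact [12]: for $q\ge3$, a subset of $\mathbb F^3$ with no three collinear points has at most $q^2$ points.

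**Lemma 5.** *Let $V\subseteq z^\perp$ be a subspace of dimension $j$. Choose one step at $a$ for each direction in $V$, and let $\mathcal R$ be the span of these steps. Then no step at $a$ in a direction outside $V$ lies in $\mathcal R$. Moreover, $\dim\mathcal R\ge j$, and $\dim\mathcal R\ge j+1$ if $j\ge3$.*

*Proof.* Given $v\in z^\perp\setminus V$, choose $y\perp V$ with $v\cdot y\ne0$. By (13) and (14), every element of $\mathcal R$ maps $\ker\psi_a(y)$ into $\operatorname{im}\psi_a(y)$. A step in direction $v$ maps this kernel onto a complement of $\operatorname{im}\psi_a(y)$. This proves the first claim. So each added dimension of $V$ increases $\dim\mathcal R$, and it remains only to exclude $j=\dim\mathcal R=3$.

In that case the $q^2+q+1$ chosen steps are pairwise nonparallel. Every nonzero element of $\mathcal R$ is therefore a multiple of a step, and is injective.

Take $y$ not orthogonal to $V$. Then $\psi_a(y)$, together with the values (14) in the $q^2$ directions of $V$ not orthogonal to $y$, gives $q^2+1$ distinct points of the affine space $\psi_a(y)+\mathcal R$. Three of them are collinear, say $\tau+\lambda_iw$ for distinct $\lambda_1,\lambda_2,\lambda_3$.

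Choose $w'$ with $ww'\approx\mathrm{id}_S$. Up to $\approx$, the kernels of the three maps lie in three different eigenspaces of $\tau w'$. Each kernel has dimension $L/4$, while $\dim S=L/2$. This is a contradiction. ∎

### B. A joints lemma

The following is a variant of the joints argument of [9]–[11].

**Lemma 6.** *Let $\mathcal J$ be a finite nonempty subset of an $\mathbb F$-vector space. Consider finitely many maps $f_b=g_b/\ell_b$ on $\mathbb F^j$, where $g_b$ is a vector-valued polynomial of degree at most two and $\ell_b$ is a nonzero polynomial of degree at most one. Suppose that:*

1. *each $f_b$ is defined, with value in $\mathcal J$, on at least half of $\mathbb F^j$;*
2. *at each point of $\mathcal J$, the partial derivatives of the maps passing through it span a space of dimension at least $D$.*

*Then $|\mathcal J|\ge(q/4)^D/D!$.*

*Proof.* Extend scalars to the algebraic closure $\overline{\mathbb F}$ and project linearly to $\overline{\mathbb F}^D$. A generic projection preserves condition 2.

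Put $d=\lceil q/4\rceil-1$. If the bound fails, then $|\mathcal J|<\binom{d+D}D$. So some nonzero polynomial $h$ of degree at most $d$ vanishes on the image of $\mathcal J$. Take $h$ of least degree, and note that it is not constant.

The polynomial $\ell_b^d\,h(f_b)$ has degree less than $q/2$ and vanishes on half of $\mathbb F^j$. By the Schwartz–Zippel bound, it is zero. The chain rule and condition 2 then show that every partial derivative of $h$ vanishes on the image of $\mathcal J$. By minimality, these derivatives are zero polynomials. Hence $h$ is a $p$-th power, where $p$ is the characteristic. Its $p$-th root contradicts minimality. ∎

### C. The size of a class

Fix a class at $z$ and a subspace $V\subseteq z^\perp$. Call a nonempty subset of the class *$V$-closed* if every $v$-pair with $v\in V$ lies wholly inside or wholly outside it. Let $n_k$ be the least size of a $V$-closed set, over all $V$ of dimension $k$. The class itself is $z^\perp$-closed, so it has at least $n_{K-1}$ queries.

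Let $2\le k\le K-1$. Take a $V$-closed set with $\dim V=k$, and a complement $Y$ of $V^\perp$ in $\mathbb F^K$. For each query $a$ in the set, consider the linear map $f_a(y)=(y,\psi_a(y))$ on $Y$. Let $\mathcal J$ be the union of their images.

The maps of all partners of $a$ in directions of $V\cap y^\perp$ pass through $f_a(y)$. By (14) and Lemma 5, their images together with that of $f_a$ span at least $k+r_k$ dimensions, where
$$r_2=1,\qquad r_3=2,\qquad r_k=k\quad(k\ge4).$$
Lemma 6 gives $|\mathcal J|\ge cq^{k+r_k}$. Only one point of $\mathcal J$ has $y=0$. So for some $y\ne0$, the map $a\mapsto\psi_a(y)$ takes at least $cq^{r_k}$ values.

Each fiber of this map is $(V\cap y^\perp)$-closed. Thus $n_k\ge cq^{r_k}n_{k-1}$, and since $n_1\ge1$,
$$n_{K-1}\ge cq^{\binom K2-3}. \tag{15}$$

### D. The number of classes

The coordinates $\psi$ are defined only within a class, so the last factor needs a separate argument. We first show that large subsets of a class have large span. The *graph* of a query $a$ in a class at $z$ is the subspace $\{(y,\psi_a(y)):y\in\mathbb F^K/\langle z\rangle\}$.

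**Lemma 7.** *If a set of server-2 queries in a class $\mathcal C$ has probability greater than $\mu(\mathcal C)/q$, then their graphs span at least $2K-1$ dimensions.*

*Proof.* Suppose that the span $\mathcal G$ has dimension at most $2K-2$. Then $\mathcal R_0=\{w:(0,w)\in\mathcal G\}$ has dimension at most $K-1$. Let $\mathcal A$ be the set of all queries in $\mathcal C$, at either server, whose graph lies in $\mathcal G$.

Call a direction $v\perp z$ an *exit* of $a\in\mathcal A$ if every $v$-pair containing $a$ has its other query outside $\mathcal A$. In any direction that is not an exit, some step at $a$ lies in $\mathcal R_0$.

Every $a\in\mathcal A$ has more than $q$ exits. Otherwise, since $q$ proper subspaces cannot cover a vector space over $\mathbb F$, some hyperplane $V$ of $z^\perp$ contains no exit. Some direction of $z^\perp$ outside $V$ is not an exit either. As $\dim V=K-2\ge3$, Lemma 5 then gives $\dim\mathcal R_0\ge K$, which is false.

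On the other hand, a query $b\in\mathcal C\setminus\mathcal A$ is paired with members of $\mathcal A$ in at most one direction. Indeed, by (14), any such direction $v$ satisfies
$$v^\perp=\{y:(y,\psi_b(y))\in\mathcal G\}.$$

Now sum, over the directions $v\perp z$, the probability under demand $v$ that the second query is in $\mathcal A$ and the first is not. By the last observation, the sum is at most $\mu(\mathcal C)$. By the count of exits, it is at least $q$ times the probability of $\mathcal A$ at server 2. This contradicts the hypothesis. ∎

If every class at $e_K$ has probability at most $6q^{-K}$, there are at least $q^K/6$ classes, as required. So assume that some class at $e_K$, with subspace $S^0$, has larger probability. Apply Section VII-C with $k=K$ to this class. The set $\mathcal B=\bigcup_v\mathcal B_v$ of server-2 queries satisfies $\mu(\mathcal B)>6/q$.

**Step 1: common coordinates for $\mathcal B$.** Each $b\in\mathcal B$ lies in a $v$-pair $(a,b)$ with $v_K=1$ and $S_a(e_K)\approx S^0$. Fix one such pair and put $E=P_2(e_K)$. For $v\cdot z\ne0$ define
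$$\Pi_b(z)=\frac{EP_2(z)}{v\cdot z}.$$
Write $z/(v\cdot z)=e_K+y$ with $y\perp v$. Then $\Pi_b(z)\approx E+EP_2(y)$, and $EP_2(y)E\approx0$ by (11). Hence $\Pi_b(z)E\approx E$.

It follows that $\Pi_b(z)$ is a projection with kernel $\approx\ker E\approx S^0$. Its image lies in $S_b(z)$ and has dimension $L/2$. So $\Pi_b(z)$ is the projection onto $S_b(z)$ along $S^0$. Modulo $\approx$, it determines the class of $b$ at $z$ and is determined by that class.

On the affine space $\{z:z_K=1\}$, define $f_b(z)=(z,\Pi_b(z))$, with the second entry taken modulo $\approx$. This map has the form required in Lemma 6. Its derivative along a vector $y$ with $y_K=0$ is
$$\Big(y,\ \frac{EP_2(y)}{v\cdot z}-\frac{v\cdot y}{v\cdot z}\,\Pi_b(z)\Big).$$
Restrict the second entry to $S_b(z)$ and reduce it modulo $S_b(z)$. This linear operation depends only on the point $f_b(z)$. The result is $(y,\psi_b(y))$ in the coordinates of the class at $z$, as we see by taking $T=ER_2/(v\cdot z)$. Thus, at any point, the derivatives of a set of maps $f_b$ span at least as many dimensions as the corresponding graphs.

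**Step 2: pruning.** A *cell* is a pair $(z,\mathcal C)$, where $z_K=1$ and $\mathcal C$ is a class at $z$. Join $b\in\mathcal B$ to this cell, by an edge of weight $\mu(b)$, if $b\in\mathcal C$ and $f_b(z)$ is defined. Each $b$ has at least $(1-\frac1q)q^{K-1}$ edges. So the total weight is at least $\frac23q^{K-1}\mu(\mathcal B)$.

Repeatedly delete any query with fewer than $\frac12q^{K-1}$ remaining edges, and any cell whose remaining edges weigh at most $\mu(\mathcal C)/q$. For each $z$, the probabilities of the classes add up to one. The deleted weight is therefore at most
$$q^{K-1}\Big(\frac{\mu(\mathcal B)}2+\frac1q\Big)<\frac23\,q^{K-1}\mu(\mathcal B),$$
so some queries and cells survive.

**Step 3: counting cells.** By Step 1, the surviving cells correspond to distinct points $f_b(z)$. Let $\mathcal J$ be the set of these points, and apply Lemma 6 to the maps of the surviving queries. Condition 1 holds by the pruning. Condition 2 holds with $D=2K-1$, by Lemma 7 and Step 1. Hence there are at least $cq^{2K-1}$ cells, and one of the $q^{K-1}$ vectors $z$ has at least $cq^K$ classes.

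Together with (15), this shows that the two servers have at least $cq^{\binom K2-3+K}=cq^{\binom{K+1}2-3}$ queries in total. One server has at least half of them. This completes the proof of Theorem 2.
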